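# A Stretched-Exponential Lower Bound for Solving Nonlinear Equations with a Large Constant Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equations $F(x)=0$ in which $F$ is a $C^\infty$ diffeomorphism of $\mathbb R^n$ and every Jacobian has its singular values in $[1,\kappa]$. If $F$ is also monotone, conjugate gradient-based projection methods halve the residual at a cost independent of $n$. We prove that, without monotonicity, no method has polynomial cost, even at a fixed condition number. There is an absolute constant $\kappa_0$ such that, for $\kappa=\kappa_0$ and all large $n$, every randomized method needs more than $2^{n^{1/6}}$ evaluations in the worst case to halve the residual. This holds in exact arithmetic, even if each evaluation returns all derivatives of $F$. The constant $\kappa_0$ is large, and no bound on second derivatives is assumed.

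**Keywords:** nonlinear equations, condition number, derivative-free, oracle complexity.

**AMS Subject Classification:** 65H10; 65Y20; 68Q17; 90C56; 90C60.

## 1 Introduction

Consider the system of nonlinear equations
$$F(x)=0,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is smooth and
$$\|x-y\|\le\|F(x)-F(y)\|\le\kappa\|x-y\|,\qquad\forall x,y\in\mathbb R^n.\tag{1.2}$$
By Hadamard's theorem [5], (1.2) holds exactly when all singular values of all Jacobians lie in $[1,\kappa]$. In that case (1.1) has a unique solution $x^*$, the residual bounds the error globally, and $\|F\|^2$ has no stationary point other than $x^*$.

Such systems are easy when $F$ is monotone. Koorapetse and Kaelo [8] combined a three-term direction $d_k$ with the hyperplane projection of Solodov and Svaiter [12]. With trial point $z_k=x_k+\alpha_kd_k$, their line search and their Lemmas 3 and 4 give
$$\|x_{k+1}-x_k\|\ge\frac{\sigma\alpha_k^2\|d_k\|^2}{\|F(z_k)\|}\ge c\|F(x_k)\|\ge c\|x_k-x^*\|,$$
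where $c>0$ depends only on $\kappa$ and the parameters of the method. Their Lemma 2 then yields linear convergence at a rate independent of $n$. Their method also solves a test system that is not monotone: in their Problem 6, $\partial F_2/\partial x_2=-14$ at the origin. This raises the question of whether good conditioning alone makes (1.1) tractable.

Several results point towards a positive answer. Affine systems need only $n+1$ evaluations, and Dereziński, Epperly and Meyer [4] give lower bounds for that case. If the Jacobian is Lipschitz continuous, Nesterov's modified Gauss–Newton method [10] has a global bound in terms of its Lipschitz constant. More recently, Su, Zhang and Zhao [13] obtained dimension-free bounds for uniformly nondegenerate gradient maps on $\mathbb R^n$.

The closest lower bounds concern other classes. Hirsch, Papadimitriou and Vavasis [6] and Rubinstein [11] constructed hard fixed point problems, whose displacement maps are not required to be injective. Kornowski, Padmanabhan and Shamir [9] proved exponential hardness for nonsmooth scalar functions whose near-stationary points are all global minimizers. The exponential bound in [13] restricts the queries to a ball.

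In this paper, we answer the question negatively. For an absolute constant $\kappa=\kappa_0$ and all large $n$, halving the residual of a smooth system satisfying (1.2) can require more than $2^{n^{1/6}}$ exact evaluations of $F$ and all its derivatives (Theorem 1). For comparison, a grid search needs at most $(1+4\kappa)^n$ values besides $F(0)$.

Two obstacles must be overcome. An exact evaluation reveals arbitrarily small dependence on hidden data, so this dependence must cancel exactly. The construction also uses many length scales, and the condition number must not grow with their number. We adapt the hidden path of [6], the borrowing and restoring of memory in catalytic computation [2], and the principle that each query advances one link of a chain [3].

The hard function is defined by an algorithm in the next section. Section 3 bounds its condition number, Section 4 proves the lower bound, and Section 5 concludes.

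## 2 Algorithm

The function is built from *modules*. A module uses a hidden random key to move a vector away from a forbidden set. The key leaves no trace in the output, provided a helper vector at a finer scale has been prepared in the same way. At certain scales, a second module takes over when the first one fails. The second module has its own hidden helpers, which doubles the work of any solver.

Let $\rho=1/22000$. Let $g\ge2$ be an integer constant, to be fixed in Lemma 7. For a sufficiently large integer $J$, put
$$S=\lceil\log^2J\rceil,\qquad L=JS+g,\qquad T=L2^J,\qquad d=Lk,$$
where $k$ is a power of two between $J\log J$ and $2J\log J$.

We write $C$ for absolute constants and $C_g$ for constants that may depend on $g$. A quantity is *polynomial* if it is at most $C_gJ^C$. A map has *distortion at most $C$* if the singular values of its Jacobian lie in $[1/C,C]$. Fix a smooth nondecreasing function $\chi$ that equals $0$ exactly on $(-\infty,0]$ and $1$ exactly on $[1,\infty)$.

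By [1], there are $d$ four-wise independent signs on a uniform probability space of size $m=O(d^2)$, where $m\ge d$ is a power of two. We use the norm $\|x\|^2=m^{-1}\sum x_i^2$ on $\mathbb R^m$ and the usual norm $|\cdot|$ on $\mathbb R^d$. The table of signs defines a linear map $U:\mathbb R^d\to\mathbb R^m$ with
$$\|Uu\|=|u|,\qquad m^{-1}\sum_i(Uu)_i^4\le3|u|^4.\tag{2.1}$$
Let $D(x)$ be the distance from $x$ to $\mathbb Z^m$. We call $x$ *clean* if $D(x)\le4\rho$.

**Lemma 1.** *There is a smooth $q:\mathbb R^m\to\mathbb R^d$ with $|q(x)|\le\min\{2D(x),1/2\}$, $\|q'\|\le C$ and $\|q''\|$ polynomial, such that*
$$q(x+Uu)=q(x)+u\quad\text{whenever }D(x)+|u|\le100\rho.\tag{2.2}$$

*Proof.* Put $H(x)=U^*\sin(2\pi x)/(2\pi)$, with the sine applied to each coordinate. Then $|H(x)|\le D(x)$. By (2.1) and the Cauchy–Schwarz inequality,
$$\|I-H'(x)U\|\le2\pi\sqrt3\,D(x)\le11D(x).$$
If $D(x)\le200\rho$, the map $u\mapsto u+H(x-Uu)$ is therefore a $1/2$-contraction of the ball $|u|\le800\rho$ into itself. Its fixed point $q_0(x)$ satisfies $|q_0(x)|\le2D(x)$, and uniqueness gives (2.2) for $q_0$. By the implicit function theorem, $q_0$ is smooth, $\|q_0'\|\le2$ and $\|q_0''\|\le C\sqrt m$.

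The function $p(x)=m^{-1}\sum\sin^2\pi x_i$ lies between $4D(x)^2$ and $\pi^2D(x)^2$. Hence we may take
$$q=\bigl[1-\chi\bigl(p/(100\rho)^2-10\bigr)\bigr]q_0,$$
extended by zero. $\square$

For $0<\varepsilon\le1/10$, define
$$N_\varepsilon(x)=\frac1m\sum_{i=1}^m\Bigl[1-\chi\Bigl(\varepsilon^{-1}\operatorname{dist}(x_i,\mathbb Z+\tfrac12)-1\Bigr)\Bigr].$$
This is a smooth version of the fraction of coordinates near half-integers. It is nondecreasing in $\varepsilon$ and has Lipschitz constant at most $C/\varepsilon$.

Let $V\subset\mathbb R^m$ be the space of vectors whose coordinates have period $k$. The *germ* of a function at a point means its restriction to an arbitrarily small neighbourhood of that point. We use Hoeffding's inequality [7]: an average of $k$ independent variables in $[0,1]$ exceeds its mean by $t$ with probability at most $e^{-2kt^2}$.

**Lemma 2.** *Fix $\eta,s\in(0,1/10]$. There is a constant $\varepsilon>0$ such that, for large $J$, some random smooth map $b:\mathbb R^m\to V$ has the following properties, with constants depending only on $\eta$ and $s$.*

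*(i) $\|b\|\le s$, $\|b'\|$ is bounded, and $\|b''\|$ is polynomial.*

*(ii) Suppose a procedure adaptively requests at most $T$ germs of $b$. With probability at least $1-1/T$, every requested point $x$ satisfies $N_\varepsilon(x+b(x))\le\eta$.*

*Proof.* We first construct one round, which turns the bound $N_\varepsilon\le\alpha$ into $N_{\varepsilon'}\le0.8\alpha$. Here $\alpha\ge\eta/2$, $\delta=\eta/400$ and $\varepsilon'=\delta\varepsilon/8$.

Choose $u_0,\dots,u_{5T}\in V$ with all free coordinates independent and uniform on $[-1,1]$. Let $\gamma$ be the polygonal path with $\gamma(i)=u_i$, extended by constants outside $[0,5T]$. Call $v,v'\in V$ *separated* if $|v_i-v_i'|\ge\delta$ except for a fraction at most $0.1\alpha$ of the indices.

Consider the event that $\gamma(t)$ and $(1-\beta)u_0+\beta\gamma(t')$ are separated whenever
$$t,t'\in[0,5T],\qquad t\ge1,\qquad|t-t'|\ge3/2,\qquad\beta\in[0,1].\tag{2.3}$$
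For each such triple, some $u_i$ has coefficient at least $1/2$ in the first vector and is absent from the second. Each coordinate of the difference therefore has modulus below $2\delta$ with probability at most $4\delta$. Hoeffding's inequality and a $\delta/10$-net of the triples show that the event fails with probability at most $CT^2e^{-k/C}$. Assume that it holds.

Put $f(x,v)=N_{\varepsilon'}(x+\varepsilon v/2)/\alpha$. For separated $v,v'$ with coordinates in $[-1,1]$,
$$f(x,v)+f(x,v')\le1.2\quad\text{if }N_\varepsilon(x)\le1.1\alpha.\tag{2.4}$$
Indeed, an index contributing to either term contributes fully to $N_\varepsilon(x)$. It can contribute to both terms only if $|v_i-v_i'|<\delta$.

For such $x$, the set $\{t\in[0,5T]:f(x,\gamma(t))>0.6\}$ thus has diameter at most $3/2$. When it is nonempty, let $\tau$ be its centre of mass for the weight $(f(x,\gamma(t))-0.6)_+$. Set
$$M=\max_tf(x,\gamma(t)),\qquad\beta=\chi(20M-13),$$
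$$v(x)=(1-\beta)u_0+\beta\,\gamma\bigl(\tau-3+6\chi(10M-7)\bigr).$$
The round sends $x$ to
$$x+\tfrac12\varepsilon\,\chi\bigl(11-10N_\varepsilon(x)/\alpha\bigr)v(x).$$
The value of $\tau$ matters only when $M\ge0.65$. There the weight has integral bounded below, is Lipschitz in $x$, and has support of diameter at most $3/2$. Hence the round has a bounded Lipschitz constant.

Suppose that $N_\varepsilon(x)\le\alpha$ and that $f(x,\gamma(t))\le0.6$ for $t\ge5T-3$. We claim that $f(x,v(x))\le0.8$. This is immediate if $M\le0.8$ and $v(x)$ lies on the path. Otherwise, either $M>0.8$, or $0.65<M<0.7$ and $\tau>3$. In both cases (2.3) shows that $v(x)$ is separated from $\gamma(t^*)$, where $t^*$ attains $M$. Then (2.4) proves the claim.

Start with $(\alpha,\varepsilon)=(1,s)$ and compose independent rounds until $\alpha\le\eta/2$. The number of rounds is bounded. Write the composition as $x+\tilde b(x)$, so that $\|\tilde b\|\le s$. Let $b$ be the convolution of $\tilde b$ with a smooth product density on $[-\zeta,\zeta]^m$, for a small constant $\zeta$. If a separation event fails, put $b=0$. This gives (i).

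For (ii), answer the $i$th request using the same formulas with all paths truncated at $u_{5i}$. The input to each round at that request is then independent of that round's vectors of index above $5i-5$. For $t\ge5i-4$, the free coordinates of $\gamma(t)$ are independent with densities at most $1$. The expected value of $N_{\varepsilon'}$ at the shifted input is thus at most $\delta$. By Hoeffding's inequality and a net in $t$, we have $f\le0.3$ for all these $t$, all rounds and all requests, except with probability $CT^2e^{-k/C}$.

Assume this and the separation events. If $\zeta$ is small, the bound $f\le0.6$ persists when the requested point moves by at most $2\zeta$. Round by round, the truncated and full maps therefore agree on that neighbourhood, so the answers were the true germs. The claim gives $N_\varepsilon(x+\tilde b(x))\le\eta/2$ for the final $\varepsilon$, and convolution increases this by at most $\eta/2$. Since $k/\log T\to\infty$, the total failure probability is at most $1/T$. $\square$

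We now fix several absolute constants, in the following order. Norms of derivatives here are supremum norms.

1. Put $\eta=\rho^2/10$ and $s_A=1$. Take $b_A,\varepsilon_A$ from Lemma 2 with $s=\rho$. Set $\Delta_A=N_{\varepsilon_A}/\eta$ and $\lambda=\chi(\Delta_A-7)$.
2. Choose $s_B\in(0,1]$ with $s_B\|\Delta_A'\|\le1/4$ and $4s_B\|\chi'\|\|\lambda'\|\le\rho$.
3. Take an independent $b_B$, with its $\varepsilon_B$, from Lemma 2 with $s=s_B\rho$. Decrease $\varepsilon_B$ so that $\varepsilon_B\le\min\{\varepsilon_A,\eta/8\}$. Set $\Delta_B=N_{\varepsilon_B}/\eta$, so that $\Delta_B\le\Delta_A$.
4. Let $C_q\ge1$ bound $\|q'\|$. Put $\theta(t)=(1-t/(2C_q))^N$, where $N$ is so large that $\theta(1)\le\rho/2$ and $\theta(1)\|\Delta_\sigma'\|\le1/4$ for $\sigma=A,B$.

Split $\mathbb R^d$ into $L$ blocks of size $k$. Let $\Pi_j$ be the projection on block $j$, and put $\Pi_{<j}=\sum_{i<j}\Pi_i$. Let $E_j$ map block $j$ isometrically onto $V$ and vanish on the other blocks. We use three operations, in which $\Pi$ denotes a coordinate projection.

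The *contraction* $K_t^\Pi$ is the $N$-fold iterate of $x\mapsto x-tU\Pi q(x)/(2C_q)$. As long as (2.2) applies, it multiplies $\Pi q(x)$ by $\theta(t)$.

The *squeeze* is $\Psi=K_1^I\circ\psi$. Here $\psi$ acts on each coordinate by a fixed smooth function with $\psi'>0$ and $\psi(t+1)=\psi(t)+1$, which maps $[-\frac12+\varepsilon_B,\frac12-\varepsilon_B]$ into $[-\rho/2,\rho/2]$. If $\Delta_B(x)\le10$, then $D(\psi(x))^2\le\rho^2/4+10\eta/4\le\rho^2$. Consequently,
$$\Delta_B(x)\le10\quad\Longrightarrow\quad D(\Psi(x))\le3\rho,\quad|q(\Psi(x))|\le\rho^2.\tag{2.5}$$

The *exchange* $X^\Pi(x,x')$ consists of the three assignments
$$x'\leftarrow x'-\rho^{-1}U\Pi q(x),\qquad x\leftarrow x+\rho U\Pi q(x'),\qquad x'\leftarrow x'-\rho^{-1}U\Pi q(x).$$
It always moves $x$ by at most $\rho/2$. As long as (2.2) applies, it acts on $(\Pi q(x)/\rho,\Pi q(x'))$ as the rotation $(u,u')\mapsto(u',-u)$.

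*Algorithm 1* [Module of type $\sigma\in\{A,B\}$ at level $j$].

The variables are $x$, $y$ and a helper $x'$, all in $\mathbb R^m$. The parameters are a key $\omega\in[0,1]^m$ and a strength $t\in[0,1]$. Put $t_1=\chi(2t)$ and $t_2=\chi(2t-1)$.

1. Set $y\leftarrow\Psi(y+\omega)$.
2. Apply $X^{\Pi_j}$ to $(y,x')$.
3. Set $y\leftarrow K_{t_1}^{\Pi_j}(y)$.
4. Set $y\leftarrow y+t_2\rho s_\sigma^{-1}UE_j^*b_\sigma(x)$.
5. Set $x\leftarrow x+t_2s_\sigma\rho^{-1}E_jq(y)$.
6. Apply the inverse of Step 2 and then the inverse of Step 1.

The corresponding *ideal module* involves no key. It leaves $y$ unchanged and performs
$$\begin{gathered}u=\Pi_jq(x'),\qquad v=\theta(t_1)u+t_2s_\sigma^{-1}E_j^*b_\sigma(x),\\ x\leftarrow x+t_2s_\sigma E_jv,\qquad x'\leftarrow x'+U(v-u).\end{gathered}\tag{2.6}$$

The full variable is $w=(x_j,y_j,y_j')_{j=1}^{L+1}$, with the Euclidean norm
$$\|w\|_\rho^2=\sum_j\rho^{2j}\bigl(\|x_j\|^2+\|y_j\|^2+\|y_j'\|^2\bigr).\tag{2.7}$$
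The *finishing step* at level $j$ applies $\Psi$ to $x_j$ and then $X^{\Pi_{<j}}$ to $(x_j,x_{j+1})$. To run it with strength $t$, multiply the displacement of each elementary assignment, including $\psi$, by $t$.

The levels $S,2S,\dots,JS$ are called *branching*. At these levels we also need a correction, which will stop distortion from accumulating.

Let $z=(x_j,x_{j+1})$ and let $u$ lie in block $j$. Compute $v$ and update $x_j$ by (2.6), with this $u$, $\sigma=B$ and $t=\lambda(x_j)$. Then apply the full finishing step and call its result $(x,x')$. Define
$$G(z,u)=\bigl(\Pi_{<j}q(x),\ x-U\Pi_{<j}q(x),\ \rho x',\ \rho^gv\bigr).$$
Let $[G_1,G_2]$ be its Jacobian at $(z,0)$. Its singular values lie in $[1/C_g,C_g]$ for the following reasons. The map $(x_j,u)\mapsto(x_j,v)$ is triangular, with $\theta\ge\theta(1)$. By the choice of $s_B$, the displacement of $x_j$ has derivative at most $1/2$ in $x_j$ for fixed $v$. The finishing step has bounded distortion, and $x$ is a bounded linear function of the first two components of $G$.

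Also, $G''$ is polynomial for $|u|\le1$. Therefore
$$P(z)=(G_1^*G_1)^{-1}G_1^*G_2,\qquad Q(z)=\rho^g\bigl[(G_2-G_1P)^*(G_2-G_1P)\bigr]^{-1/2}$$
are smooth with polynomial derivatives, and $P,Q,Q^{-1}$ are bounded by $C_g$. By construction,
$$\|G_1\dot z+(G_2-G_1P)Q\dot u\|^2=\|G_1\dot z\|^2+\rho^{2g}|\dot u|^2.\tag{2.8}$$
If $\Delta_A(x_j)<7$, then $P=0$ and $Q=I$.

Put $r=\rho^{S/2}$, which is smaller than every inverse polynomial, and let $h(u)=[1-\chi(|u|^2/r^2-1)]u$. The *correction* with strength $t$ first repeats
$$x_{j+g}\leftarrow x_{j+g}+tU\bigl(Q(z)^{1/N'}-I\bigr)h\bigl(\Pi_jq(x_{j+g})\bigr)$$
$N'$ times. It then sets $z\leftarrow z-tP(z)h(\Pi_jq(x_{j+g}))$. We choose $N'\le C_g$ so that the repeated displacement has derivative at most $1/2$ in $x_{j+g}$. The correction moves each vector by at most $C_gr$.

*Algorithm 2* [Stage at level $j$ with activity $a\in[0,1]$].

1. Run an $A$-module on $(x_j,y_j,x_{j+1})$ with strength $\chi(3a)$.
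2. If $j$ is branching, run the correction with strength $\chi(3a-1)$. Then run a $B$-module on $(x_j,y_j',x_{j+g})$ with strength $\chi(3a-1)\lambda(x_j)$.
3. Run the finishing step with strength $\chi(3a-2)$.

The resulting $x_j$ is the *output* of the stage. A branching stage is *engaged* if $a>1/3$ and $\Delta_A(x_j)\ge7$ after Step 1. If it is not engaged, Step 2 acts as the identity, also to first order.

Finally, form a tree whose root has level $1$. Every node has an $A$-module, and a node at level $j<L$ has an $A$-child at level $j+1$. A node at a branching level also has a $B$-module and a $B$-child at level $j+g$. The tree has $2^J$ leaves. A module is *above* all nodes in the subtree of its corresponding child. Every module receives an independent uniform key.

For a node at level $j$ with keys $\omega_A,\omega_B$, define the *alarms* of its modules by
$$c_A=\Delta_B(y_j+\omega_A)+\Delta_A\bigl(x_j+b_A(x_j)\bigr),$$
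$$c_B=\Delta_B(y_j'+\omega_B)+\Delta_B\bigl(\hat x+b_B(\hat x)\bigr).$$
These are functions of the original input $w$. The vector $\hat x$ is the first component produced by the node's $A$-module, at strength $1$, from the original $(x_j,y_j,x_{j+1})$.

Put $\chi_i(t)=\chi(2^it-1)$. The activity $a_\nu(w)$ of a node $\nu$ at level $j$ is the product of the following factors:

- an *off-factor* $1-\chi_{j-i}(c-3)$ for every module above $\nu$, where $i$ is its level and $c$ its alarm;
- an *on-factor* $\chi_{j-i}(c_A-5)$ for every $B$-module above $\nu$, where $i$ is its level and $c_A$ is the $A$-alarm of the same node.

*Algorithm 3* [The map $\Phi$].

1. Given $w$, compute all activities $a_\nu(w)$.
2. In order of decreasing level, run the stage of every node with its keys and activity.
3. Return the resulting vector $\Phi(w)$.

The lower bound will hold for every method that satisfies the following assumption.

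ASSUMPTION 1.

(i) The method chooses each query point by a measurable rule from its earlier answers and its own randomness. Storage and arithmetic are unrestricted.

(ii) Each answer consists of the exact value and all derivatives of $F$ at the query point.

(iii) The point returned by the method counts as a query.

## 3 Conditioning analysis

The results of this section hold for every choice of the keys and every realization of $b_A,b_B$. We begin with a single module.

**Lemma 3.** *A module of strength $0$ is the identity. Suppose that $\Delta_B(y+\omega)\le10$.*

*(i) For every helper, the module sends $x$ to $x+t_2^2b_\sigma(x)+e$, where $\|e\|\le s_\sigma\theta(1)$.*

*(ii) If $D(x')\le5\rho$, the module agrees with the ideal module (2.6).*

*Proof.* At strength $0$, Steps 3–5 do nothing and the other steps cancel.

By (2.5), after Step 2 we have $D(y)\le4\rho$ and $|\Pi_jq(y)|\le\rho$, whatever the helper is. If $t_2>0$, then $t_1=1$, so Step 3 reduces the latter bound to $\theta(1)\rho$. Step 4 moves $y$ by at most $\rho^2$. Thus (2.2) applies, and Step 5 gives (i).

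For (ii), let $p=\Pi_jq(\Psi(y+\omega))/\rho$. Then $|p|\le\rho$, $|u|\le10\rho$ and $|v|\le11\rho$. Between Step 1 and its inverse, $y$ and $x'$ move only along the range of $U$ and stay within $22\rho$ of their starting values. Hence (2.2) applies throughout. The pair $(\Pi_jq(y)/\rho,\Pi_jq(x'))$ evolves as
$$(p,u)\longmapsto(u,-p)\longmapsto(v,-p)\longmapsto(p,v).$$
Thus $y$ is restored exactly, and the other variables follow (2.6). $\square$

From now on, distortion is measured in the norm (2.7).

**Lemma 4.** *For fixed $a$, a stage at level $j$ is a diffeomorphism of distortion at most $C_g$. Its displacement and its derivative in $a$ have norm at most $C_g\rho^j$. Where the stage is not branching or not engaged, these bounds hold with $C$ in place of $C_g$. Moreover, $\Phi$ is a smooth diffeomorphism.*

*Proof.* A stage consists of a bounded number of elementary assignments and their inverses. Apart from translations and the coordinatewise maps $(1-t)I+t\psi$, each assignment adds a bounded function with bounded derivative to one group of variables. The derivative of this function in that same group is at most $1/2$.

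For Step 5 of a $B$-module, this last bound follows from the choice of $s_B$. For the correction, it follows from the choice of $N'$ and from $|h|\le2r$, which also offsets the polynomial derivatives of $P$ and $Q$. Each such assignment is a diffeomorphism of bounded distortion. Only Step 2 of the stage involves $g$.

The activity of a node at level $j$ depends only on variables of index below $j$. Stages of level at least $j$ do not change these variables. Hence every factor of $\Phi$ is a triangular diffeomorphism. $\square$

We call $\nu$ *active* if $a_\nu>0$.

**Lemma 5.** *The following statements hold at every input.*

*(i) The active nodes lie on one path from the root.*

*(ii) If an on-factor is positive at a node, it equals $1$ near that input at all descendants. If an off-factor is positive at a node, it equals $1$ near that input at all ancestors that carry it.*

*(iii) An engaged stage has $c_A>6$.*

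*(iv) If $a_\nu=1$ and some module of $\nu$ has alarm at most $6$, then the output of $\nu$ is clean.*

*Proof.* Activity in the $A$-subtree of a node requires $c_A<4$. Activity in its $B$-subtree requires $c_A>5$. This proves (i). If $\chi_i(t)>0$, then $\chi_{i'}=1$ near $t$ for all $i'>i$. If $\chi_{i'}(t)<1$, then $\chi_i=0$ near $t$ for all $i<i'$. This proves (ii).

If $c_A\le6$ and $a\ge1/3$, Lemma 3(i) gives $\Delta_A(x_j)\le6+1/4$ after Step 1. This proves (iii).

For (iv), it suffices to show that $\Delta_B(x_j)\le10$ before the finishing step, since (2.5) and the bound on the exchange then give $D(x_j)\le4\rho$. We have just shown this when $c_A\le6$.

Otherwise, $c_A>6$ and $c_B\le6$. The $A$-subtree is then inactive, so Step 1 produces $\hat x$. The correction moves it by at most $C_gr$, to $\tilde x$. If $\lambda(\tilde x)=1$, Lemma 3(i) gives $\Delta_B(x_j)\le6+C_gr+1/4$ after the $B$-module. If $\lambda(\tilde x)<1$, then $\Delta_A(\tilde x)<8$ and the module moves $\tilde x$ by at most $s_B$. In that case $\Delta_B(x_j)\le\Delta_A(x_j)\le9$. $\square$

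Fix an input $w$. An inactive node has $da_\nu=0$, because $a_\nu$ is smooth and nonnegative. Its stage therefore has identity Jacobian and can be ignored.

Let $\nu_*$ be the deepest active node. Every other active node $\nu$ has a *successor* $\nu^+$, its child in the direction of $\nu_*$. We say that $\nu$ is of

- *kind A* if $\nu^+$ is its $A$-child;
- *kind B* if $\nu^+$ is its $B$-child and its stage is engaged;
- *terminal kind* if $\nu^+$ is its $B$-child and its stage is not engaged.

The module of $\nu$ that leads to $\nu^+$ has alarm below $4$, since $\nu_*$ is active. By Lemma 5, a node of kind A is not engaged. The successor of a node of kind A or B is active, and its activity is $1$ near $w$ unless it is $\nu_*$.

List the active nodes other than $\nu_*$ by increasing level, and cut the list after each terminal node. We call the pieces *segments*. To first order, different segments act on disjoint variables. Only the first node of a segment can have $da_\nu\ne0$.

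Call a node *regular* if it is neither first nor last in its segment. For a node of kind B at level $j$, we require in addition that $\nu_*$ have level greater than $j+S$. Each segment has at most three nodes that are not regular.

Let $x_j^\circ$ be the output of the active stage at level $j$, and put
$$p_j=\Pi_{<j}q(x_j^\circ),\qquad o_j=x_j^\circ-Up_j.$$
Suppose that $\nu$ is regular, with level $j$ and successor at level $l$. Then $x_l^\circ$ is clean by Lemma 5(iv), so Lemma 3(ii) applies to the module that uses it. By (2.2), the stage changes $x_l^\circ$ to its final value
$$x_l^\bullet=o_l+Up_l^\bullet,\qquad p_l^\bullet=\Pi_{<l}q(x_l^\bullet).$$

Fix a tangent vector, and let $d$ denote differentiation along it. With absolute constants,
$$\|dx_l^\circ\|^2\asymp\|do_l\|^2+|dp_l|^2,\qquad\|dx_l^\bullet\|^2\asymp\|do_l\|^2+|dp_l^\bullet|^2.\tag{3.1}$$
Using the weights in (2.7), define:

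- $R_j=\rho^j|dp_j|$;
- $I_\nu$, the norm of the differential of the inputs with indices $j,\dots,l-1$;
- $O_\nu$, the norm of the differential of $o_j$, $p_l^\bullet$, and the final values of all variables with indices $j,\dots,l-1$ other than $x_j$.

The next lemma shows that a regular stage almost conserves a quadratic form. We write $\alpha=e^{\pm t}\beta$ for $e^{-t}\beta\le\alpha\le e^t\beta$.

**Lemma 6.** *For a regular node there are numbers $\tilde I_\nu\in[I_\nu/C_g,C_gI_\nu]$ and $\tilde O_\nu\in[O_\nu/C,CO_\nu]$ such that*
$$R_j^2+\tilde O_\nu^2=e^{\pm1/L}\bigl(R_l^2+\tilde I_\nu^2\bigr).\tag{3.2}$$

*Proof.* The formulas below hold on an open set of inputs to the stage, so they may be differentiated.

Suppose first that $\nu$ is of kind A. Let $u,v$ be as in (2.6), and put $\bar x=\Psi(x_j+E_jv)$. By (2.5) and (2.2), the finishing exchange acts as a rotation. Therefore
$$p_j=\rho\Pi_{<j}p_l,\qquad o_j=\bar x-U\Pi_{<j}q(\bar x),\qquad p_l^\bullet=v-\rho^{-1}\Pi_{<j}q(\bar x),$$
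while $y_j,y_j'$ are unchanged. The first identity gives $R_l^2=R_j^2+\rho^{2l}|du|^2$. The map $(x_j,u)\mapsto(\bar x,v)$ has distortion at most $C$, so
$$O_\nu^2\asymp I_\nu^2+\rho^{2l}|du|^2.$$
Take the right side as $\tilde O_\nu^2$, and take $\tilde I_\nu=I_\nu$.

Now suppose that $\nu$ is of kind B. The nodes at levels $j+g,\dots,j+S-1$ are regular and of kind A. Applying the first identity above to each of them shows that $u=\Pi_jp_l$ satisfies
$$|u|\le\rho^{S-g}=o(r).$$
Let $z$ be the value of $(x_j,x_{j+1})$ after Step 1. By (2.2), the correction acts exactly as
$$\Xi(z,u)=\bigl(z-P(z)Q(z)u,\ Q(z)u\bigr).$$
Hence $(p_j,o_j,\rho x_{j+1}^\bullet,\rho^gv)=G(\Xi(z,u))$, where $x_{j+1}^\bullet$ is the final value of $x_{j+1}$.

The Jacobian of $G\circ\Xi$ differs from $[G_1,(G_2-G_1P)Q]$ by at most a polynomial times $|u|$, which is $o(1/L)$. By (2.8),
$$\|d(G\circ\Xi)\|^2=e^{\pm1/L}\bigl(\|G_1dz\|^2+\rho^{2g}|du|^2\bigr).$$
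The blocks of $p_l$ other than block $j$ are unchanged. Let $Y$ be the weighted norm of the differential of the final variables with indices $j,\dots,l-1$, excluding $x_j$ and $x_{j+1}$. These variables do not change after Step 1.

Multiply the last display by $\rho^{2j}$. Add $Y^2$ and the contribution of the unchanged blocks of $p_l$ to both sides. This gives (3.2) with
$$\tilde O_\nu=O_\nu,\qquad\tilde I_\nu^2=\rho^{2j}\|G_1dz\|^2+Y^2.$$
Since Step 1 and $G_1$ have bounded distortion, $\tilde I_\nu$ is comparable to $I_\nu$. $\square$

**Lemma 7.** *For a suitable absolute constant $g$ and all large $J$, the distortion of $\Phi$ is bounded by an absolute constant.*

*Proof.* Let $\nu_*$ have level $j$. An alarm at level $i$ enters its activity with slope at most $C2^{j-i}$. Since $2\rho<1$, we have $\rho^j|da_{\nu_*}|\le C\|dw\|_\rho$. The activity depends only on variables that the stage leaves unchanged. Thus this stage, including its dependence on the activity, has distortion at most $C_g$.

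It remains to treat the composition of the other active stages. Let $\mathcal I$ and $\mathcal O$ be the norms of its input and output differentials. Let $\mathcal I_\Sigma$ and $\mathcal O_\Sigma$ be their parts on the variables of a segment $\Sigma$.

Consider consecutive regular nodes, the first at level $j$ and the last with successor at level $l$. Iterating (3.2) at most $L$ times gives
$$R_j^2+\sum\tilde O_\nu^2=e^{\pm1}\Bigl(R_l^2+\sum\tilde I_\nu^2\Bigr).\tag{3.3}$$
Add $\rho^{2l}\|do_l\|^2$ to both sides and use (3.1). It follows that the whole run has distortion at most $C_g$.

A segment consists of at most two such runs and three other stages. If its first node $\nu$ has level $j$ and $\Gamma_\Sigma=\rho^j|da_\nu|$, we obtain
$$\mathcal O_\Sigma\le C_g(\mathcal I_\Sigma+\Gamma_\Sigma),\qquad\mathcal I_\Sigma\le C_g(\mathcal O_\Sigma+\Gamma_\Sigma).\tag{3.4}$$

We next bound the terms $\Gamma_\Sigma$. By Lemma 5(ii), only on-factors contribute to $da_\nu$. They come from branching ancestors of $\nu_*$ with $5<c_A<6$. For such an ancestor at level $i$, put $Z_i=\rho^i\|d(x_i,y_i)\|$, using the input values. Put $Z_i=0$ at all other levels. Then
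$$\Gamma_\Sigma\le C\sum_{i\le j-g}(2\rho)^{j-i}Z_i.\tag{3.5}$$
In particular, $\|\Gamma\|_2\le C\|Z\|_2\le C\mathcal I$, and so $\mathcal O\le C_g\mathcal I$.

For the reverse bound, consider one of these ancestors. If it is inactive, then $x_i,y_i$ are unchanged, so $Z_i$ is part of the output differential. If it is active, Lemma 5(iii) shows that it is the terminal node of some segment $\Sigma$. There are two cases.

*The first node of $\Sigma$ is branching.* Then (3.4) gives $Z_i\le C_g(\mathcal O_\Sigma+\Gamma_\Sigma)$. All nonzero terms in (3.5) for this segment have level difference at least $S$.

*The first node of $\Sigma$ is not branching.* We claim that
$$Z_i\le C(\mathcal O_\Sigma+\Gamma_\Sigma),\tag{3.6}$$
with $C$ independent of $g$. Let $l$ be the level of the second node. Inverting the first stage by Lemma 4 bounds $\rho^l\|dx_l^\circ\|$ by the right side of (3.6). All nodes strictly between the first and last are regular. By (3.1), they satisfy
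$$\sum\tilde O_\nu^2\le C\bigl(\mathcal O_\Sigma^2+\rho^{2l}\|do_l\|^2\bigr).$$
Thus (3.3) and (3.1) give the same bound for $\rho^i\|dx_i^\circ\|$. The last stage is not engaged, so inverting it costs only an absolute constant. This proves (3.6).

Combining the cases with (3.5) and Young's convolution inequality gives
$$\|Z\|_2\le C_g\mathcal O+\bigl[C(2\rho)^g+C_g(2\rho)^S\bigr]\|Z\|_2.$$
Fix $g$ so that $C(2\rho)^g\le1/4$. For large $J$, we also have $C_g(2\rho)^S\le1/4$. Then $\|Z\|_2\le C_g\mathcal O$, and (3.4) gives $\mathcal I\le C_g\mathcal O$. $\square$

## 4 Complexity analysis

We now show that each query reveals at most one further key. Number the modules recursively. At each node, list the modules of its $A$-subtree, then its $A$-module, and then, if present, the modules of its $B$-subtree and its $B$-module. There are between $2^J$ and $2L2^J$ modules, and the module of the root comes last.

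Define $\Phi_\ell$ by modifying Algorithm 3: every module numbered above $\ell$ is replaced by its ideal module, and its alarm is replaced by $0$. Then $\Phi_\ell$ depends only on $b_A,b_B$ and the first $\ell$ keys.

The *route* of $w$ for $\Phi_\ell$ starts at the root. At a branching node it takes the $B$-child if the modified $A$-alarm exceeds $4.5$. In all other cases it takes the $A$-child. Nodes off the route are inactive for $\Phi_\ell$ near $w$.

The germ of $\Phi_\ell$ at $w$ can therefore be computed from the first $\ell$ keys and at most $L$ germs of each of $b_A,b_B$. We request $b_A$ at $x_1,\dots,x_L$. At each branching node of the route, we request $b_B$ at the values of $x_j$ before and after the correction. Where the route takes the $B$-child, we also request $b_B$ at $\hat x$.

Call $w$ *$\ell$-good* if both of the following conditions hold:

- every such request $x$ to $b_\sigma$ satisfies $\Delta_\sigma(x+b_\sigma(x))\le1$;
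- every module numbered at least $\ell$ satisfies $\Delta_B(y+\omega)\le1$, where $\omega$ is its key and $y$ is its variable $y_j$ or $y_j'$ in $w$.

**Lemma 8.** *Let $1\le\ell\le2^J$, and let $w$ be $\ell$-good. Then $\Phi=\Phi_\ell$ near $w$, and the $x_1$-component of $\Phi(w)$ is clean.*

*Proof.* Every $A$-module numbered at least $\ell$ has true alarm at most $2$. Hence the true alarms determine the same route. Every $B$-module numbered at least $\ell$ whose child is on the route also has alarm at most $2$. These alarms stay below $3$ near $w$, so $\Phi$ and $\Phi_\ell$ have the same activities there.

Consider an input in this neighbourhood. Let $\mu$ be a module numbered above $\ell$ that runs with nonzero strength in $\Phi$. Its node is active. If $\mu$ has type B, its stage is engaged, so $c_A>6$ at that node.

First, $\mu$ does not belong to a leaf. If it did, its number would exceed $1$, so the path to that leaf would take some $B$-child. The module numbered just before $\mu$ is the $A$-module at the last such turn. Its number is at least $\ell$, so its alarm is below $3$. The leaf would then be inactive.

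Let $\nu$ be the child corresponding to $\mu$. All its on-factors equal $1$, by Lemma 5(ii) and, for type B, by $c_A>6$. Its off-factors come from $\mu$ and from modules with larger numbers whose children are on the route. They also equal $1$. Thus $a_\nu=1$.

The last module of $\nu$ immediately precedes $\mu$, so its number is at least $\ell$. If $\nu$ is not branching, this module has alarm below $3$. If $\nu$ is branching, either its $A$-alarm is at most $6$, or the route takes its $B$-child and its $B$-alarm is below $3$. In every case, Lemma 5(iv) shows that the output of $\nu$ is clean.

This output is the helper of $\mu$, up to a correction of size at most $C_gr\le\rho$. Lemma 3(ii) shows that $\mu$ agrees with its ideal module. Modules of strength $0$ also agree with their ideal modules. Hence $\Phi=\Phi_\ell$ near $w$.

Finally, the root has activity $1$ and alarm at most $2$. Its output is clean by Lemma 5(iv). $\square$

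**Theorem 1.** *There are absolute constants $\kappa_0$ and $n_0$ with the following property. For every $n\ge n_0$, there is a probability distribution on $C^\infty$ diffeomorphisms $F:\mathbb R^n\to\mathbb R^n$, each satisfying (1.2) with $\kappa=\kappa_0$, such that for every method satisfying Assumption 1,*
$$\Pr\Bigl[\|F(w_\ell)\|>\tfrac12\|F(0)\|\ \text{ for all }\ell\le2^{n^{1/6}}\Bigr]\ge1-2^{-n^{1/6}},$$
*where $w_1,w_2,\dots$ are its query points.*

*Proof.* Take $J=\lceil n^{1/6}\rceil$. The dimension of the domain of $\Phi$ is
$$3(L+1)m=O(L^3k^2)=O(J^5\log^8J),$$
which is at most $n$ for large $n$. Add coordinates on which $\Phi$ is the identity, and identify the resulting Euclidean space isometrically with $\mathbb R^n$.

Let $z^*$ have $x_1$-component $(\frac12,\dots,\frac12)$ and all other components zero. If the $x_1$-component of $\Phi(w)$ is clean, then
$$\|\Phi(w)-z^*\|_\rho\ge\rho(\tfrac12-4\rho)\ge\rho/4.$$
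By Lemmas 4 and 5(i), $\|\Phi(0)-z^*\|_\rho\le C_0$ for an absolute constant $C_0\ge1$.

Fix a smooth function $\phi$ on $[0,\infty)$ with $\phi(0)=0$ and $\phi'>0$, which is linear near $0$ and near $\infty$ and satisfies $\phi(C_0)<2\phi(\rho/4)$. Put $\Lambda(v)=\phi(\|v\|_\rho)v/\|v\|_\rho$ and
$$F(w)=C_1\Lambda\bigl(\Phi(w)-z^*\bigr).$$
The map $\Lambda$ is a smooth diffeomorphism whose distortion does not depend on $n$. By Lemmas 4 and 7, suitable absolute constants $C_1$ and $\kappa_0$ give (1.2). Whenever the $x_1$-component of $\Phi(w)$ is clean, we have $\|F(w)\|>\frac12\|F(0)\|$.

Fix the randomness of the method. Consider the simulated run in which query $\ell$ is answered using $\Phi_\ell$ in place of $\Phi$, for $\ell\le2^J$.

For fixed keys, this run requests at most $T=L2^J$ germs of each of $b_A,b_B$. Apply Lemma 2 to each map with the other held fixed. The first condition of goodness fails at some query with probability at most $2/T$.

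In the simulated run, $w_\ell$ is independent of all keys numbered at least $\ell$. For fixed $y$ and uniform $\omega$, the quantity $N_{\varepsilon_B}(y+\omega)$ is an average of $m$ independent variables in $[0,1]$. Its mean is at most $4\varepsilon_B\le\eta/2$, so it exceeds $\eta$ with probability at most $e^{-\eta^2m/2}$.

Since $m\ge J^2$, the probability that some $w_\ell$ is not $\ell$-good is at most
$$\frac2T+2L4^Je^{-\eta^2m/2}\le2^{-J}$$
for large $J$. Outside this event, Lemma 8 and induction on $\ell$ show that the simulated run is the true run. The same lemma shows that every query has a clean $x_1$-component in its image. Averaging over the randomness of the method completes the proof. $\square$

In particular, each method fails with the stated probability on at least one fixed function $F$.

## 5 Conclusions

We proved that a constant condition number does not make smooth nonlinear equations solvable with polynomially many evaluations. The obstruction persists with randomization, exact arithmetic and derivatives of every order. Hence a polynomial bound for conjugate gradient-based projection methods, Newton-type methods or any other local method must use more than (1.2) once $\kappa\ge\kappa_0$. Monotonicity and a polynomial bound on the variation of the Jacobian are two sufficient additions.

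Neither $\kappa_0$ nor the exponent $1/6$ has been optimized. The argument does not decide whether a superpolynomial lower bound holds for every fixed $\kappa>1$.
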